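# On the Length of the Perception Window for Causal Video Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

In causal video compression, giving each reconstructed frame the distribution of the source costs at most a factor of two in mean squared error. We determine, for two families of sources, how far this bound extends when every $k$ consecutive frames must have exactly the right joint distribution. Frames consist of many i.i.d. pixels, shared randomness is unlimited, the encoder is optimized, and rate and distortion are long-run averages per pixel.

For a Gauss–Markov source with gain $a>1$, we find the distortion-rate function in closed form. It has a critical rate
$$R_k^*=\tfrac12\log_2\big(a^{2k}-a^{2k-2}+1\big).$$
For $k\ge2$, the distortion is below twice the unconstrained optimum above $R_k^*$, exactly twice that optimum at $R_k^*$, and infinite below $R_k^*$.

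The same threshold governs a bounded stationary Markov source, the map $\theta\mapsto a\theta$ on the circle with integer $a\ge2$ and Gaussian noise of variance $\delta^2\to0$. The distortion is of order $\delta^2$ above $R_k^*$ and stays bounded away from zero below it. If the law of the whole video must be preserved, the distortion at any fixed rate $R$ is of order $4^{-R}$ for all small $\delta$, as it would be for independent frames.

## 1 Introduction

Generative codecs are trained with a perception loss function (PLF), which compares the distribution of the reconstruction with that of the source. For images, zero perception loss at most doubles the minimum mean squared error (MMSE) [2, 3].

Salehkalaibar, Phan, Chen, Yu and Khisti [1] studied two PLFs for causal video compression. One compares framewise marginal distributions (PLF-FMD), and the other compares the joint distribution of all frames so far (PLF-JD). They proved the factor-of-two bound for PLF-FMD, and an approximate version for PLF-JD when the messages are nearly independent of the source. They also gave a counterexample for PLF-JD. That example has two frames and a fixed encoder that reveals nothing about the first. It leaves room for a factor-of-two bound for well-designed encoders in steady state.

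It also leaves room for a bound under intermediate PLFs. A practical critic sees a short clip, such as the pairs of consecutive frames used in [4]. We therefore study PLF-$k$, which compares the distributions of every $k$ consecutive frames. Our results concern zero perception loss in the model of Section 2.

- *A critical rate for every window.* We give the exact rate-distortion region of the scalar Gauss–Markov source under PLF-$k$ (Theorem 1). For gain $a>1$ and rates above $\log a$, the long-run factor-of-two bound holds if $R\ge R_k^*$, and otherwise no finite factor holds (Theorem 2). Each added frame in the window asymptotically raises the threshold by $\log a$ bits, the Lyapunov exponent of the source.

- *Failure of every constant-factor bound for stationary sources.* In the small-noise limit, the same threshold holds for a noisy expanding map of the circle (Theorem 4). Hence a window of two frames already rules out any universal factor, even with optimal encoders. Under PLF-JD this source loses, up to a constant, the whole benefit of its predictability (Theorem 5).

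- *Duration of errors.* For a stationary Gauss–Markov source with correlation $\rho\to1$ and a fixed window $k\ge2$, repairing a lost first frame takes asymptotically $\frac\pi2\sqrt{(k-1)/(1-\rho^2)}$ frames when later rates are unlimited (Theorem 3).

### Related Work

*Sequential Compression with Perception Constraints.* Freirich, Michaeli and Meir [5] study Gaussian filtering under the PLF-JD constraint, with the observations given. Later coding results condition on past reconstructions [6, 7], or impose a Kullback–Leibler constraint on the full sequence [8]; see [9] for a survey. Entropic transport between Gaussian processes has been studied for bicausal [10] and causal [11] couplings, with both path laws prescribed. To our knowledge, none of these works treats a sliding window or finds a critical rate caused by realism.

*Data-Rate Theorems and Shadowing.* Tracking a linear system with gain $a>1$ requires more than $\log a$ bits per step [12, 13], and related entropy bounds are known for nonlinear systems [14]. Our encoder is the classical predictive one [12, 15]. Our decoder for the circle reuses an innovation that lies just outside the window. A similar device appears in work on attacks against windowed detectors [16]. Our converse for the circle uses the classical idea of shadowing a noisy orbit by an exact one [17].

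## 2 System Model

We use the model of [1]. Each frame $X_j$ consists of $N$ pixels, and the $N$ pixel processes are i.i.d. Both terminals have unlimited shared randomness $K$, independent of the source, which also supplies any private randomness. At step $j$ they form
$$M_j=f_j(X_1,\dots,X_j,K),\qquad \hat X_j=g_j(M_1,\dots,M_j,K).$$
Let $\mathcal F_j=\sigma(K,M_1,\dots,M_j)$. The message $M_j$ belongs to a binary code that is prefix-free given $\mathcal F_{j-1}$, and $\ell(M_j)$ is its length. The rate and distortion of frame $j$ are
$$R_j=\tfrac1N\,\mathbb E[\ell(M_j)],\qquad D_j=\tfrac1N\,\mathbb E\|X_j-\hat X_j\|^2 .$$
We write $\log$ for $\log_2$.

**Definition 1 (0-PLF-$k$).** A code satisfies 0-PLF-$k$ if, for every $j$,
$$P_{\hat X_s\dots\hat X_j}=P_{X_s\dots X_j},\qquad s=\max(1,j-k+1).$$
The cases $k=1$ and $k=\infty$ are 0-PLF-FMD and 0-PLF-JD. By $k=0$ we mean that there is no constraint.

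**Definition 2 (Long-run distortion-rate function).** The long-run rate and distortion of a code are $\limsup_T\frac1T\sum_{j\le T}R_j$ and $\limsup_T\frac1T\sum_{j\le T}D_j$. Take the infimum of the long-run distortion over all $N$ and all 0-PLF-$k$ codes of long-run rate at most $R'$. Its limit as $R'\downarrow R$ is $\mathcal D_k(R)$.

Our lower bounds therefore hold for every $N$, including $N=1$. They allow nonlinear, time-varying codes and any allocation of rate across frames.

## 3 Gauss–Markov Source Model

In this section each pixel follows
$$X_1\sim\mathcal N(0,\sigma_1^2),\qquad X_j=aX_{j-1}+W_j,\tag{1}$$
where $a,\sigma_1>0$ and the $W_j$ are standard Gaussians, independent of each other and of $X_1$. Let $\sigma_j^2$ be the variance of a pixel of $X_j$. The classical MMSE values for rates $(R_j)$ are
$$V_1=4^{-R_1}\sigma_1^2,\qquad V_j=4^{-R_j}(a^2V_{j-1}+1).\tag{2}$$

### 3.1 Rate-Distortion Region at Zero Perception Loss

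**Theorem 1.** *Let $1\le k\le\infty$. Every 0-PLF-$k$ code for the source (1) satisfies, for every $j$ and $s=\max(1,j-k+1)$,*
$$D_j\ \ge\ V_j+\frac{a^{2(j-s)}D_s^2}{4\sigma_s^2}+\frac14\sum_{i=s+1}^{j}a^{2(j-i)}\big(D_i-a^2D_{i-1}\big)^2 .\tag{3}$$
*Conversely, suppose nonnegative numbers $(R_j)$ and $(D_j)$ satisfy (3) over a finite or infinite horizon. Then for every $N$ there is a 0-PLF-$k$ code with distortions $D_j$ and rates at most $R_j+(\log(NR_j+1)+5)/N$. No message is needed when $R_j=0$.*

*Proof:* See Appendix A.

**Remark 1 (Universality).** The encoder in Theorem 1 depends only on the source and the rates. The decoder alone can therefore choose the window, in line with the universality principle of [1, 3].

**Remark 2 (Low rates).** For a stationary source with $a=\rho$, and for $k=1$, inequality (3) gives $(\sum_{i=0}^{j-1}\rho^{2i})^{1/2}$ as the best value of the coefficient $\Delta_{\mathrm{FMD},j}$ of [1, Theorem 5]. For $j\ge3$ this is smaller than the value stated in the arXiv version of [1]. We do not use that theorem.

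### 3.2 The Critical Rate

For $a>1$, $1\le k<\infty$ and $R>\log a$, define
$$V(R)=\frac1{4^R-a^2},\qquad \kappa_k=(a^2-1)(a^{2k-2}-1),\qquad R_k^*=\tfrac12\log(a^2+\kappa_k).$$
Then $R\ge R_k^*$ exactly when $\kappa_kV(R)\le1$. In that case put
$$d_k(R)=\frac{2V(R)}{1+\sqrt{1-\kappa_kV(R)}}.\tag{4}$$
This is the smallest solution of $d=V(R)+\kappa_kd^2/4$.

**Theorem 2.** *Consider the source (1) with $a>1$, and let $R>\log a$. Then $\mathcal D_0(R)=V(R)$, and for $1\le k<\infty$,*
$$\mathcal D_k(R)=\begin{cases}d_k(R),&R\ge R_k^*,\\ \infty,&R<R_k^*.\end{cases}$$
*In particular, $\mathcal D_\infty(R)=\infty$ at every finite rate.*

*Proof:* See Appendix B.

The value of $\mathcal D_0$ is classical [12]. For $k\ge2$, the ratio $\mathcal D_k/\mathcal D_0$ rises from $1$ to exactly $2$ as the rate falls to $R_k^*$, and then jumps to infinity. For $a=2$, the thresholds for $k=1,2,3,4$ are about $1$, $1.85$, $2.81$ and $3.80$ bits.

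The reason is that an error is amplified by $a^{k-1}$ within one window, while the innovations available to cancel it have a prescribed variance. The squared error must therefore be kept of order $a^{-2k}$, which takes about $k\log a$ bits per frame.

### 3.3 Permanence of Error

For $a<1$ the distortion is always bounded, but the window controls how long an error lasts. Let $a=\rho<1$ and $\sigma_j^2=\sigma^2=1/(1-\rho^2)$. Let $D^{\mathrm{rec}}_{k,j}$ be the infimum of $D_j$ over 0-PLF-$k$ codes with $R_1=0$ and arbitrary later rates.

**Theorem 3.** *Fix $2\le k<\infty$ and $x>0$, and let $j=\big\lceil x\sqrt{(k-1)/(1-\rho^2)}\,\big\rceil$. Then*
$$\lim_{\rho\to1}D^{\mathrm{rec}}_{k,j}/\sigma^2=2\big(1-\sin\min(x,\pi/2)\big).$$
*Moreover, $D^{\mathrm{rec}}_{\infty,j}\ge2\sigma^2\big(1-\sqrt{1-\rho^{2j-2}}\big)$ for all $\rho$ and $j$.*

*Proof:* See Appendix C.

Recovery thus takes one frame under PLF-FMD, order $(1-\rho)^{-1/2}$ frames under any fixed longer window, and at least order $(1-\rho)^{-1}$ frames under PLF-JD.

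## 4 A Bounded Stationary Source

The source in Theorem 2 has growing variance. We now show that the threshold does not depend on this feature. Fix an integer $a\ge2$ and $0<\delta\le1$, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Each pixel follows
$$\Theta_1\sim\mathrm{Unif}(\mathbb T),\qquad \Theta_j=a\Theta_{j-1}+\delta W_j,\qquad X_j=(\cos\Theta_j,\sin\Theta_j),\tag{5}$$
with independent standard Gaussians $W_j$. This is a stationary first-order Markov source with pixels of norm one. Below, $c$ and $C$ denote positive constants that depend only on $a$ and may change between occurrences.

### 4.1 Finite Windows

**Theorem 4.** *For the source (5), the following hold.*

*(i) Fix $R>\log a$. As $\delta\to0$, we have $\mathcal D_0(R)/\delta^2\to V(R)$. If $1\le k<\infty$ and $R\ge R_k^*$, then also $\mathcal D_k(R)/\delta^2\to d_k(R)$.*

*(ii) Let $2\le k<\infty$ and $0\le R<R_k^*$, and put $\Delta=4^{-R}-4^{-R_k^*}$. For every $\delta\in(0,1]$,*
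$$\frac{c\,\Delta}{\ln(e/\Delta)}-e^{-c/\delta^2}\ \le\ \mathcal D_k(R)\ \le\ C\big(\Delta+\delta^2\,4^{-R}\big).$$

*Proof:* See Appendix D for achievability and Appendix E for the converse.

Applying (i) to $k$ and (ii) to $k+1$ separates every two successive windows.

**Corollary 1.** *For the source (5), fix $k\ge1$ and $R_k^*<R<R_{k+1}^*$. For all small $\delta$ we have $\mathcal D_k(R)\le2\mathcal D_0(R)$, while $\mathcal D_{k+1}(R)/\mathcal D_0(R)$ is of order $\delta^{-2}$.*

This is consistent with the low-rate bound in [1, Theorem 2], whose messages carry almost no information. The failure here occurs at rates high enough for accurate tracking without a perception constraint.

### 4.2 The Joint Distribution

For PLF-JD, the logarithmic gap in Theorem 4(ii) can be removed.

**Theorem 5.** *For the source (5), every $R\ge0$ and every $\delta\in(0,1]$,*
$$c\,4^{-R}-e^{-c/\delta^2}\ \le\ \mathcal D_\infty(R)\ \le\ C\,4^{-R}.$$

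*Proof:* See Appendices D and E.

At high rate, the distortion under PLF-FMD is about $\delta^24^{-R}$, where the factor $\delta^2$ is the gain from inter-frame prediction. Under PLF-JD this factor disappears.

The converses in this section face a difficulty that is absent on the line. The decoder may let an error grow until it wraps around the circle and vanishes. We show that such corrections are rare when the distortion is small, with a bound that does not depend on the number of scales between $\delta$ and $1$.

## 5 Conclusions

The factor-of-two bound for framewise realism has no analogue valid for all sources once the window contains two frames. This remains true for optimal encoders and bounded stationary Markov sources. For the expanding sources studied here, the bound survives from the rate $R_k^*=k\log a+O(1)$ upward, in the small-noise limit in the case of the circle. It would be interesting to know whether, for general smooth chaotic systems, the threshold grows as $k$ times the sum of the positive Lyapunov exponents.

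## A Rate-Distortion Region for the Gauss–Markov Source

We use two published results.

- *Strong functional representation lemma (SFRL)* [18]. For any joint law of $(Y,Y')$, an encoder that observes $Y$ and shares independent randomness with the decoder can produce $Y'$ at both terminals with exactly that joint law. The message is prefix-free and has expected length at most $I(Y;Y')+\log(I(Y;Y')+1)+5$.
- *Conditional entropy power inequality (EPI)* [19]. For $Y\in\mathbb R^N$, write $\mathsf N(Y|\mathcal F)=4^{h(Y|\mathcal F)/N}/(2\pi e)$. If $W$ is a standard Gaussian vector independent of $(Y,\mathcal F)$, then $\mathsf N(aY+W|\mathcal F)\ge a^2\mathsf N(Y|\mathcal F)+1$.

By the Gaussian maximum-entropy bound, $\mathsf N(Y|\mathcal F)$ is at most the per-pixel MMSE of $Y$ given $\mathcal F$. Since $H(M_j|\mathcal F_{j-1})\le NR_j$, we also have
$$h(Y|\mathcal F_j)\ge h(Y|\mathcal F_{j-1})-NR_j.\tag{6}$$

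**Converse of Theorem 1.** The EPI, (6) and induction give $\mathsf N(X_j|\mathcal F_j)\ge V_j$. Use the inner product $\langle Y,Z\rangle=\mathbb E[Y^{\mathsf T}Z]/N$, and let $\tilde X_j=\mathbb E[X_j|\mathcal F_j]$. It follows that $\langle\tilde X_j,\tilde X_j\rangle\le\sigma_j^2-V_j$.

Put $\hat W_i=\hat X_i-a\hat X_{i-1}$ and
$$\alpha_i=\sigma_i^2-\tfrac12D_i,\qquad \beta_i=\alpha_i-a^2\alpha_{i-1}=1-\tfrac12(D_i-a^2D_{i-1}).$$
Since $\hat X_i$ has the law of $X_i$, we have $\langle X_i,\hat X_i\rangle=\alpha_i$. Future source innovations are independent of $\mathcal F_i$, so for $i\le j$,
$$\langle\tilde X_j,\hat X_i\rangle=\langle X_j,\hat X_i\rangle=a^{j-i}\alpha_i,\qquad \langle\tilde X_j,\hat W_i\rangle=a^{j-i}\beta_i.\tag{7}$$
By 0-PLF-$k$, the vectors $\hat X_s/\sigma_s,\hat W_{s+1},\dots,\hat W_j$ are orthonormal. Bessel's inequality gives
$$a^{2(j-s)}\frac{\alpha_s^2}{\sigma_s^2}+\sum_{i=s+1}^ja^{2(j-i)}\beta_i^2\ \le\ \sigma_j^2-V_j.\tag{8}$$
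Expand the squares as polynomials in the distortions. The constant terms sum to $\sigma_j^2$, the linear terms telescope to $-D_j$, and the quadratic terms are those of (3). Hence (8) is equivalent to (3).

**Achievability of Theorem 1.** We first construct jointly Gaussian variables for one pixel. Let $\tilde X_0=0$. Using a Gaussian test channel with fresh noise, split the prediction error as
$$X_j-a\tilde X_{j-1}=I_j+e_j,$$
where $I_j$ and $e_j$ are independent and $e_j$ has variance $V_j$. Set $\tilde X_j=a\tilde X_{j-1}+I_j$. By (2), this channel has mutual information $R_j$. By induction, $e_j$ is independent of $I_1,\dots,I_j$.

Let $Z_1,Z_2,\dots$ be further independent standard Gaussians, and let $\mathcal H_j$ be the span of $I_1,\dots,I_j,Z_1,\dots,Z_j$. Then $\tilde X_j$ is the projection of $X_j$ on $\mathcal H_j$, and its variance is $\sigma_j^2-V_j$. We construct $\hat X_j\in\mathcal H_j$ inductively, with $\langle X_j,\hat X_j\rangle=\alpha_j$ and with the correct covariance in each window.

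If $s=j$, then (8) reads $\alpha_j^2/\sigma_j^2\le\operatorname{Var}\tilde X_j$. A suitable combination of $\tilde X_j$ and $Z_j$ therefore has variance $\sigma_j^2$ and inner product $\alpha_j$ with $X_j$.

If $s<j$, the vectors $\hat X_s/\sigma_s,\hat W_{s+1},\dots,\hat W_{j-1}$ are orthonormal by induction, and (7) holds for them. Let $Y$ be the component of $\tilde X_j$ orthogonal to these vectors. Then (8) reads $\beta_j^2\le\operatorname{Var}Y$. Choose a unit vector $\hat W_j$ in the span of $Y$ and $Z_j$ with $\langle Y,\hat W_j\rangle=\beta_j$, and put $\hat X_j=a\hat X_{j-1}+\hat W_j$. This extends the orthonormal family, and
$$\langle X_j,\hat X_j\rangle=a^2\alpha_{j-1}+\beta_j=\alpha_j.$$

All variables are centered and jointly Gaussian, so 0-PLF-$k$ holds and the distortions are $D_j$. Finally, use the construction independently on the $N$ pixels, and convey the vector $I_j$ at step $j$ by the SFRL with fresh shared randomness. If $R_j=0$, then $I_j=0$ and nothing is sent. ∎

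## B Critical Rate for the Gauss–Markov Source

To treat time-varying codes, we use a shift-invariant average. Let $\mathcal S$ be the space of real sequences with $\sup_T\frac1T\sum_{j\le T}|x_j|<\infty$. For $x\in\mathcal S$, let $\operatorname{Av}x$ be the limit of
$$(1-\gamma)\sum_{j\ge1}\gamma^{j-1}x_j$$
along a fixed ultrafilter with $\gamma\uparrow1$.

This functional is linear, positive and shift-invariant, and it preserves constants. It ignores any finite number of terms, and it is at most $\limsup_T\frac1T\sum_{j\le T}x_j$. Positivity and linearity give the Jensen and Cauchy–Schwarz inequalities.

**Lemma 1.** *Let $x,b\in\mathcal S$ be nonnegative, with $x_j\ge4^{-b_j}(a^2x_{j-1}+1)$ for $j\ge2$. Then*
$$4^{-\operatorname{Av}b}\le\frac{\operatorname{Av}x}{1+a^2\operatorname{Av}x}.$$

*Proof:* For $j\ge2$ we have $-2b_j\le\log x_j\le x_j$, so $y=\operatorname{Av}\log x$ is defined. Convexity of $t\mapsto\log(a^22^t+1)$ gives $y\ge-2\operatorname{Av}b+\log(a^22^y+1)$. Thus $4^{-\operatorname{Av}b}\le2^y/(1+a^22^y)$. Finally, $2^y\le\operatorname{Av}x$ by Jensen's inequality. ∎

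**Converse of Theorem 2.** Consider a code with long-run rate at most $R'>\log a$ and finite long-run distortion. Put $\bar D=\operatorname{Av}(D_j)$. Since $V_j\le D_j$, Lemma 1 applies to (2) and gives $\operatorname{Av}(V_j)\ge V(R')$. This proves the converse for $k=0$.

For $k\ge1$, drop the middle term on the right of (3) and average. Jensen's inequality and shift invariance give
$$\bar D\ \ge\ V(R')+\frac14\sum_{i=0}^{k-2}a^{2i}(a^2-1)^2\bar D^2\ =\ V(R')+\frac{\kappa_k}4\bar D^2.$$
This inequality has no solution if $R'<R_k^*$. Otherwise it implies $\bar D\ge d_k(R')$. Now let $R'\downarrow R$.

**Achievability of Theorem 2.** Let $R\ge R_k^*$ and $d=d_k(R)$, so that $\kappa_kd\le2$. Choose
$$D_j=\min(d,\eta a^{2j}),$$
with $\eta>0$ small enough that $a^{2k-2}D_1\le\sigma_1^2$. Define $V_j'$ as $D_j$ minus the last two terms of (3).

We check that $V_j'>0$. Since $D_{i-1}\le D_i\le a^2D_{i-1}$, the last term of (3) is at most $\kappa_kD_j^2/4\le D_j/2$. Since $D_s/\sigma_s^2\le D_1/\sigma_1^2$, the middle term is at most $D_j/4$. Hence $V_j'\ge D_j/4$.

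As $\sigma_s^2\to\infty$, we have $V_j'\to d-\kappa_kd^2/4=V(R)$. Set
$$R_1=\tfrac12\log^+\frac{\sigma_1^2}{V_1'},\qquad R_j=\tfrac12\log^+\frac{a^2V'_{j-1}+1}{V_j'}.$$
Then $R_j\to R$, and $V_j\le V_j'$ by induction, so (3) holds. Theorem 1 with $N\to\infty$ gives $\mathcal D_k(R)\le d$.

Since $d_1(R)=V(R)$, this also covers $k=0$. The claim for $k=\infty$ follows from $R_k^*\to\infty$. ∎

## C Recovery from a Lost Frame

We prove Theorem 3. Put $m=k-1$, $\tau=\sqrt{(1-\rho^2)/m}$ and $r_j=\alpha_j/\sigma^2$. Then $D_j=2\sigma^2(1-r_j)$, and $R_1=0$ forces $r_1=0$ by (8).

**Converse.** In the inner product of Appendix A, the angle between $\hat X_s$ and $\hat X_j$ is $\arccos\rho^{j-s}$. By (7), the angle between $\hat X_s$ and $X_j$ is $\arccos(\rho^{j-s}r_s)$. With $r^+=\max(r,0)$, the triangle inequality for angles gives
$$\arcsin r_j^+\le\arcsin r_s^++\arccos\rho^{j-s}.$$
For $k=\infty$ we have $s=1$, which proves the second claim. For finite $k$, iteration gives $\arcsin r_j^+\le\lceil j/m\rceil\arccos\rho^m$. The right side tends to $x$, because $j\tau\to x$ and $\arccos\rho^m\sim m\tau$.

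**Achievability.** Fix $\gamma\in(0,1)$ and take $r_j=\gamma\sin\phi_j$, where $\phi_j=\min((j-1)\tau,\pi/2)$. Uniformly over $j$ and $s<i\le j$,
$$|r_i-\rho^2r_{i-1}|\le\gamma\tau\cos\phi_j+O(\tau^2).$$
Since $\sigma^2\tau^2=1/m$, the left side of (8) divided by $\sigma^2$ is at most
$$r_s^2+\sigma^2\sum_{i=s+1}^j(r_i-\rho^2r_{i-1})^2\ \le\ \gamma^2+O(\tau).$$
For $\rho$ near $1$ this is less than $1$, so (8) holds for $j\ge2$ at sufficiently large rates. For $j=1$ both sides of (8) vanish. Apply Theorem 1, let $\rho\to1$, and then let $\gamma\to1$. ∎

## D Achievability for the Stationary Source

Let $[x]\in[-\pi,\pi)$ be the representative of $x$ modulo $2\pi$, and let $|x|_{\mathbb T}=|[x]|$. Two points of the unit circle whose phases differ by $x$ are at distance between $\frac2\pi|x|_{\mathbb T}$ and $|x|_{\mathbb T}$. We describe the scheme for one pixel. As in Appendix A, the SFRL turns it into a code whose overhead vanishes as $N\to\infty$.

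### D.1 The Encoder

Let $R>\log a$ and $V=V(R)$. At the first step, convey $\tilde\Theta_1=\Theta_1-\delta e_1$, where $e_1\sim\mathcal N(0,V)$ is independent of the source. This has finite rate.

We may assume that the encoder knows the real numbers $e_1$ and $W_j$. Indeed, it observes $\delta e_1$ and $\delta W_j$ modulo $2\pi$, and it can sample each number from its conditional law without changing the joint distribution.

For $j\ge2$, use the Gaussian test channel
$$ae_{j-1}+W_j=I_j+e_j,\qquad \tilde\Theta_j=a\tilde\Theta_{j-1}+\delta I_j,$$
where $e_j\sim\mathcal N(0,V)$ is independent of $I_j$. Its mutual information is $\frac12\log(a^2+1/V)=R$. By induction:

- $\Theta_j-\tilde\Theta_j=\delta e_j$ in $\mathbb T$;
- the $I_j$ are i.i.d. Gaussian with variance $q=1+(a^2-1)V$;
- $e_j$ is independent of $I_2,\dots,I_j$.

Since $\Theta_1$ is uniform, $\tilde\Theta_1$ is uniform and independent of all the $e_j$ and $I_j$. Hence every $\tilde\Theta_j$ is uniform, and
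$$\mathcal D_0(R)\le\mathcal D_1(R)\le\delta^2V(R).$$

### D.2 Decoding at or above the Critical Rate

Let $2\le k<\infty$ and $R\ge R_k^*$. Put $m=k-1$, $d=d_k(R)$ and $b=(a^2-1)d/2$. Draw independent standard Gaussians $\hat W_{2-m},\dots,\hat W_1$, and define
$$\hat W_j=\frac{I_j+ba^m\hat W_{j-m}}{1+b}\quad(j\ge2),\qquad y_j=b\sum_{i=0}^{m-1}a^i\hat W_{j-i},\qquad \hat\Theta_j=\tilde\Theta_j-\delta y_j.$$

The equation $d=V+\kappa_kd^2/4$ is equivalent to $(1+b)^2=q+b^2a^{2m}$. Thus every $\hat W_j$ is standard Gaussian. Any $m$ consecutive $\hat W_j$ are independent, because their indices lie in different residue classes modulo $m$. Also,
$$\hat\Theta_j-a\hat\Theta_{j-1}=\delta\big(I_j-b\hat W_j+ba^m\hat W_{j-m}\big)=\delta\hat W_j.$$
Each $\hat\Theta_j$ equals $a^{j-1}\tilde\Theta_1$ plus a function of the $I_i$ and the initial values. It is therefore uniform and independent of the whole sequence $\hat W$. This proves 0-PLF-$k$.

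The variable $y_j$ is independent of $e_j$ and has variance $\kappa_kd^2/4$. The phase error is $\delta(e_j+y_j)$, so $\mathcal D_k(R)\le\delta^2d_k(R)$. This proves the upper bounds in Theorem 4(i).

### D.3 Decoding below the Critical Rate

We reduce the variance of $I_j$ by rare changes that the dynamics eventually erases.

**Lemma 2.** *Let $1\le q'\le q$. There is a coupling of $I\sim\mathcal N(0,q)$ and $I'\sim\mathcal N(0,q')$ such that*
$$\sum_{i\ge0}\mathbb E\,|a^i\delta(I-I')|_{\mathbb T}\le C(q-q').$$

*Proof:* Put $s_i=a^i\delta$ and $\pi_i(x)=s_ix\bmod2\pi$. Let $t_i$ be the total variation distance between the images of the two Gaussian laws under $\pi_i$. Their Fourier series, together with $xe^{-x}\le1/x$, give
$$t_i\le\sum_{l\ge1}\Big(e^{-l^2s_i^2q'/2}-e^{-l^2s_i^2q/2}\Big)\le\frac{\pi^2(q-q')}{3s_i^2}.$$

First place the common part of the two Gaussian densities $\varphi_q$ and $\varphi_{q'}$ on the diagonal. Then proceed in stages $i=0,1,\dots$. At stage $i$, take the common part of the images under $\pi_i$ of the two remaining measures. Lift it to a submeasure of each, and couple these submeasures so that $\pi_i(I)=\pi_i(I')$.

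Each $\pi_i$ is a function of the preceding one, so the masses matched earlier have equal images under $\pi_i$. The mass left after stage $i$ is therefore exactly $t_i$. Since $t_i\to0$, we obtain a full coupling, and $\Pr(\pi_i(I)\ne\pi_i(I'))\le t_i$ for every $i$.

The diagonal step also gives
$$\mathbb E|I-I'|\le\int|x|\,|\varphi_q-\varphi_{q'}|\,dx\le(q-q')\sup_{v\ge1}\int|x|\,|\partial_v\varphi_v|\,dx\le C(q-q').$$
Hence the $i$th term of the required sum is at most $C(q-q')\min(s_i,s_i^{-2})$. These minima sum to at most $4$. ∎

Now let $2\le k\le\infty$ and $R<R_k^*$, with the conventions $R_\infty^*=\kappa_\infty=\infty$. Put $\Delta=4^{-R}-4^{-R_k^*}$.

If $4^R<a^2+1$, then $\Delta\ge c$ because $\kappa_k\ge9$. An independent copy of the source has distortion $2$ and suffices.

Otherwise, use the encoder of Appendix D.1. Put $V'=1/\kappa_k$ and $q'=1+(a^2-1)V'$. The function $x/(1-a^2x)$ is Lipschitz on $[0,1/(a^2+1)]$, so
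$$V'\le V\le C4^{-R},\qquad q-q'\le C\Delta.$$
The decoder passes each $I_j$ independently through the coupling of Lemma 2 to obtain $I_j'$. It sets $\tilde\Theta_1'=\tilde\Theta_1$ and $\tilde\Theta_j'=a\tilde\Theta'_{j-1}+\delta I_j'$. Then
$$\mathbb E|\tilde\Theta_j-\tilde\Theta_j'|_{\mathbb T}^2\le\pi\sum_{i\ge0}\mathbb E|a^i\delta(I-I')|_{\mathbb T}\le C\Delta.$$

If $k=\infty$, then $q'=1$ and $\tilde\Theta'$ has the law of the source, so the decoder outputs it. If $k<\infty$, then $(\tilde\Theta',I')$ has the law of the encoder output at rate $R_k^*$. The decoder applies Appendix D.2 to it, which adds a phase error of variance $\delta^2V'$.

In both cases the distortion is at most $C(\Delta+\delta^24^{-R})$. This proves the upper bounds in Theorems 4(ii) and 5. ∎

## E Converse for the Stationary Source

Fix a 0-PLF-$k$ code with long-run rate at most $R$ and long-run distortion at most $D$. The lower bounds are continuous in $R$, so it suffices to prove them for such codes.

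Let $\hat\Theta_j$ be the argument of the reconstructed pixel, taken to be $0$ at the origin, and put $E_j=\Theta_j-\hat\Theta_j$. Scalar operations act pixelwise, and expectations of scalar expressions include an average over the pixels. We write $\overline{\mathbb E}\,Y=\operatorname{Av}(\mathbb EY_j)$, and likewise $\overline{\Pr}$ for events.

When $k\ge2$, the difference $\hat\Theta_j-a\hat\Theta_{j-1}$ has the law of $\delta W_j$ modulo $2\pi$. Sample a real lift $\hat W_j$ from the corresponding conditional law, using fresh randomness that we adjoin to $K$. Then $\hat W_j$ is $\mathcal F_j$-measurable,
$$\hat\Theta_j=a\hat\Theta_{j-1}+\delta\hat W_j,$$
and any $k-1$ consecutive $\hat W_j$ are independent standard Gaussians.

### E.1 The Rate Constraint at an Intermediate Scale

For $n=a^L$ with integer $L\ge0$, define
$$B=\frac{2\pi}{n\delta},\qquad \epsilon_j=\frac{[nE_j]}{n\delta}\in[-B/2,B/2),\qquad \tilde\epsilon_j=\mathbb E[\epsilon_j|\mathcal F_j].$$
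Put
$$w=\overline{\mathbb E}\,\epsilon^2,\qquad u=\overline{\mathbb E}(\epsilon-\tilde\epsilon)^2,$$
so that $\overline{\mathbb E}\,\tilde\epsilon^2=w-u$. Write
$$\xi_j=a\epsilon_{j-1}+W_j=\xi_j'+BZ_j,$$
with $\xi_j'\in[-B/2,B/2)$ and $Z_j$ an integer.

An integer variable with mean absolute value $z$ has entropy at most
$$\psi(z)=z+(1+z)\log(1+z)-z\log z.$$
This is the geometric maximum-entropy bound plus a sign bit. The function $\psi$ is increasing and concave.

**Lemma 3.** *For every $k\ge0$,*
$$4^{-R-\psi(\overline{\mathbb E}|Z|)}\le\frac u{1+a^2u}.$$

*Proof:* Modulo $2\pi$, we have $n\delta(\xi_j-\epsilon_j)=n(\hat\Theta_j-a\hat\Theta_{j-1})$, which is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the vectors $\xi_j'$ and $\epsilon_j$ thus differ by a fixed rotation modulo $B$ and have the same entropy. It follows that
$$h(\xi_j|\mathcal F_j)\le h(\epsilon_j|\mathcal F_j)+N\psi(\mathbb E|Z_j|).$$
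Combining this with (6) and the EPI gives
$$\mathsf N(\epsilon_j|\mathcal F_j)\ge4^{-R_j-\psi(\mathbb E|Z_j|)}\big(a^2\mathsf N(\epsilon_{j-1}|\mathcal F_{j-1})+1\big).$$
The average of the left side is at most $u$. Lemma 1 and the concavity of $\psi$ finish the proof. ∎

### E.2 Shadowing

Let $k\ge2$, and define
$$S_j=\sum_{i\ge1}a^{-i}(W_{j+i}-\hat W_{j+i}),\qquad G_j=E_j+\delta S_j\in\mathbb T.$$
Direct substitution shows that $G_{j+1}=aG_j$. In particular,
$$nE_j=G_{j+L}-n\delta S_j.\tag{9}$$

The variable $S_j$ is a combination of standard Gaussians whose coefficients have absolute sum at most $2$. Convexity gives $\mathbb Ee^{tS_j}\le e^{2t^2}$ regardless of their dependence, and so
$$\Pr(|S_j|\ge x)\le2e^{-x^2/8}.$$
Put $\theta=\pi/(4a)$. The reconstruction lies on the circle, so $\overline{\mathbb E}|E|_{\mathbb T}^2\le\pi^2D/4$. Markov's inequality and the tail bound give
$$\overline{\Pr}(|G|_{\mathbb T}\ge\theta)\le C\big(D+e^{-c/\delta^2}\big).\tag{10}$$
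By shift invariance, the same bound holds for $G_{j+L}$, whatever the value of $L$.

**Lemma 4.** *There is $c_0\in(0,1]$, depending only on $a$, with the following property. Let $2\le k<\infty$, $B\ge1$ and $p=D+e^{-c_0B^2}$. Then*
$$\overline{\mathbb E}|Z|\le Cp,\qquad w\le2\sqrt{(w-u)/\kappa_k}+CB^2p.$$

*Proof:* We can write
$$\epsilon_j=a\epsilon_{j-1}+W_j-\hat W_j+J_j,\qquad J_j\in B\mathbb Z.\tag{11}$$
Both $J_j$ and $Z_j$ vanish outside the event
$$\mathcal A_j=\{|\epsilon_{j-1}|\ge B/(4a)\}\cup\{|W_j|+|\hat W_j|\ge B/4\}.$$
The inequality $|\epsilon_j|\ge B/(4a)$ means $|nE_j|_{\mathbb T}\ge2\theta$. By (9), it implies $|G_{j+L}|_{\mathbb T}\ge\theta$ or $|S_j|\ge B/(8a)$. Since $1/\delta\ge B/(2\pi)$, inequality (10) and the Gaussian tails give $\overline{\Pr}(\mathcal A)\le Cp$ for small enough $c_0$.

Both $|J_j|$ and $B|Z_j|$ are at most
$$\Gamma_j=(aB+|W_j|+|\hat W_j|)\mathbf 1_{\mathcal A_j}.$$
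Let $Y$ be any centered Gaussian of variance at most $1$, with arbitrary dependence on the other variables. Splitting at $|Y|=B$ gives
$$\mathbb E\big[(B+|Y|)^2\mathbf 1_{\mathcal A_j}\big]\le4B^2\Pr(\mathcal A_j)+Ce^{-B^2/4}.$$
Apply this to $Y$, $W_j$ and $\hat W_j$. By Cauchy–Schwarz,
$$\mathbb E\Gamma_j^2+\mathbb E\big[\Gamma_j(B+|Y|)\big]\le C\big(B^2\Pr(\mathcal A_j)+e^{-B^2/4}\big).\tag{12}$$
Taking $Y=0$ and $c_0\le1/4$ proves $\overline{\mathbb E}|Z|\le Cp$.

Next put $m=k-1$ and
$$U_j=\sum_{i=1}^ma^{-i}W_{j+i},\qquad \hat U_j=\sum_{i=1}^ma^{-i}\hat W_{j+i}.$$
By 0-PLF-$k$, both are centered Gaussians of variance $\nu^2=(1-a^{-2m})/(a^2-1)\le1$. Iterating (11) gives
$$\epsilon_j+U_j=\big(a^{-m}\epsilon_{j+m}+\hat U_j\big)-\sum_{i=1}^ma^{-i}J_{j+i}.$$
We square both sides and apply $\overline{\mathbb E}$.

- The left side gives $w+\nu^2$, since $U_j$ is independent of $\epsilon_j$.
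- The square of the bracket gives at most $a^{-2m}w+\nu^2+2a^{-m}\nu\sqrt{w-u}$. Here $\hat U_j$ is $\mathcal F_{j+m}$-measurable, so $\epsilon_{j+m}$ can be replaced by $\tilde\epsilon_{j+m}$ in the cross term.
- The terms involving $J$ give at most $CB^2p$ by (12), since the bracket is bounded in absolute value by $B+|\hat U_j|$ and $\sum_ia^{-i}\le1$.

Hence
$$(1-a^{-2m})\,w\le2a^{-m}\nu\sqrt{w-u}+CB^2p.$$
Divide by $1-a^{-2m}\ge3/4$, and use $a^{-m}\nu/(1-a^{-2m})=\kappa_k^{-1/2}$. ∎

### E.3 Lower Bound in Theorem 4(i)

Let $\delta\to0$. Take codes with rate at most $R+\delta$ and distortion $D\le\mathcal D_k(R)+\delta^3$. By Appendix D, $D=O(\delta^2)$. Choose $n$ of order $\delta^{-1/2}$, so that $B$ has the same order.

The distance from a unit vector to a ray gives $\|X_j-\hat X_j\|\ge\sin\min(|E_j|_{\mathbb T},\pi/2)$ for each pixel, even when $k=0$. Therefore
$$\delta|\epsilon_j|\le\min(|E_j|_{\mathbb T},\pi/n)\le\frac{\pi/n}{\sin(\pi/n)}\|X_j-\hat X_j\|,$$
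and so $w\le(1+o(1))D/\delta^2=O(1)$.

Since $|Z_j|\le4\xi_j^2/B^2$, we have $\overline{\mathbb E}|Z|\le4(a^2w+1)/B^2\to0$. Lemma 3 now gives
$$w\ge u\ge V(R)-o(1),$$
which proves the claim for $k\le1$.

For $k\ge2$ we have $B^2p\to0$. By Lemma 4, every limit point of $w$ satisfies $w\ge V(R)+\kappa_kw^2/4$, and hence $w\ge d_k(R)$. ∎

### E.4 Lower Bound in Theorem 4(ii)

Put $\zeta=D+e^{-4\pi^2c_0/\delta^2}$. It suffices to show that $\zeta\ge c\Delta/\ln(e/\Delta)$. Since $\Delta\le1$, we may assume $\zeta\le1/e$.

Choose the largest $L\ge0$ for which $e^{-c_0B^2}\le\zeta$. Such an $L$ exists, because $L=0$ qualifies and $B\to0$ as $L\to\infty$. Then
$$p\le2\zeta,\qquad 1\le B^2\le\frac{a^2}{c_0}\ln\frac1\zeta.$$
Since $2\sqrt{(w-u)/\kappa_k}\le w-u+1/\kappa_k$, Lemma 4 gives
$$u\le\frac1{\kappa_k}+C\zeta\ln\frac1\zeta,\qquad \psi(\overline{\mathbb E}|Z|)\le C\zeta\ln\frac1\zeta.$$

The function $u/(1+a^2u)$ is increasing and $1$-Lipschitz, and it equals $4^{-R_k^*}$ at $u=1/\kappa_k$. Also, $4^{-R-t}\ge4^{-R}-2t$ for $t\ge0$. Lemma 3 therefore yields
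$$\Delta\le C\zeta\ln(1/\zeta).$$
This implies $\Delta\le C\sqrt\zeta$, and hence $\ln(1/\zeta)\le C\ln(e/\Delta)$. Substituting back proves the claim. ∎

### E.5 Lower Bound in Theorem 5

Let $k=\infty$. For every $x\in\mathbb T$,
$$|ax|_{\mathbb T}\ge a|x|_{\mathbb T}-a\pi\mathbf 1\{|x|_{\mathbb T}\ge\theta\}.$$
Apply this to $G_j$ and average. Since $G_{j+1}=aG_j$, inequality (10) gives
$$\overline{\mathbb E}|G|_{\mathbb T}\le\frac{a\pi}{a-1}\overline{\Pr}(|G|_{\mathbb T}\ge\theta)\le C\big(D+e^{-c/\delta^2}\big).\tag{13}$$

Choose $n=a^L$ with $1/a<n\delta\le1$. Define $U_j$ and $\hat U_j$ as in Lemma 4, now with $m=\infty$. By 0-PLF-JD, both are centered Gaussians of variance $1/(a^2-1)$. Hence
$$\lambda:=\mathbb E\cos(n\delta U_j)=\mathbb E\cos(n\delta\hat U_j)\ge\tfrac12.$$
By (9),
$$nE_j+n\delta U_j=G_{j+L}+n\delta\hat U_j.$$
Take cosines and average. The variable $U_j$ is symmetric and independent of $E_j$, and the cosine is $1$-Lipschitz, so
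$$\lambda\,\overline{\mathbb E}\cos(nE)\ge\lambda-\overline{\mathbb E}|G|_{\mathbb T}.$$
Using $1-\cos x\ge2|x|_{\mathbb T}^2/\pi^2$, we obtain
$$\overline{\mathbb E}|nE|_{\mathbb T}^2\le\pi^2\,\overline{\mathbb E}|G|_{\mathbb T}.\tag{14}$$

Finally, let $j\ge2$. Given $\mathcal F_{j-1}$ and $\Theta_{j-1}$, the pixels of $n\Theta_j$ are independent wrapped Gaussians. Their densities are at most $C$, because $n\delta>1/a$. By (6),
$$h([nE_j]\,|\,\mathcal F_j)=h([n\Theta_j]\,|\,\mathcal F_j)\ge-N\log C-NR_j.$$
The Gaussian maximum-entropy bound gives $\mathbb E|nE_j|_{\mathbb T}^2\ge c4^{-R_j}$. Jensen's inequality then gives $\overline{\mathbb E}|nE|_{\mathbb T}^2\ge c4^{-R}$. Together with (13) and (14), this proves the lower bound. ∎

## F Limitations

We treat zero perception loss only, and a positive tolerance may lower the thresholds. The exact achievable rates use unlimited shared randomness and many i.i.d. pixels per frame. The bounds in Theorem 4(ii) differ by a logarithmic factor, and those in Theorem 5 match only when $4^{-R}$ dominates $e^{-c/\delta^2}$. The sources are idealized, and we report no experiments on natural video.
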